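\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[nohead,margin=1.0in]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Global and Geometric Convergence of Iterative Deep Ritz Methods\\ for Monotone Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we sharpen the convergence theory of the iterative deep Ritz method (IDRM) of Hu, Jin and Wang for equations in $W^{1,p}(\Omega)$, $1<p\le2$, whose operator is uniformly monotone with exponent $\rho\ge2$. The existing rates presuppose bounded iterates and require $(\rho-1)^2<p(p-1)$, which excludes every $p\le\frac{1+\sqrt5}{2}$. We prove that the same loss, with a new step size schedule, converges from any initial guess for all $1<p\le2$ and $2\le\rho<3$. Neither bounded iterates nor differentiability of the operator is assumed, and the known algebraic rate is strictly improved throughout its range. For $p<2$, we show that no step size schedule gives a uniform geometric rate. In contrast, moving the base point of the Ritz potential to the current iterate gives geometric convergence for $\rho=2$ and all $1<p\le2$. A second variant covers every $\rho\ge2$, at a rate that is optimal among Ritz type iterations. All upper bounds account for the learning error.\\
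\textbf{Key words}: deep Ritz method, monotone operator, Banach space, gap function, convergence rate, lower bound
\end{abstract}

\section{Introduction}

Monotone elliptic equations describe nonlinear diffusion, transport and viscous flow. When the operator is the derivative of an energy, the deep Ritz method \cite{EYu} approximates the solution by minimizing that energy over neural networks. A convection term usually destroys this structure. Hu, Jin and Wang \cite{HJW} therefore proposed the iterative deep Ritz method (IDRM), which minimizes a sequence of surrogate energies. Each one consists of a fixed convex potential, evaluated at the scaled increment, and a linear term containing the current residual.

The main theorem of \cite{HJW} concerns $(p-1)$-H\"older continuous operators on $W^{1,p}(\Omega)$ that are uniformly monotone with exponent $\rho$. Provided that the iterates stay bounded, it gives a geometric rate for $p=\rho=2$ and an algebraic rate for $0<p(p-1)-(\rho-1)^2<1$. Thus $p$ must exceed the golden ratio. Its proof tracks a dual potential of the residual, which inherits the low regularity of the operator.

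Several related methods have been analyzed. The neural residual iteration \cite{HN} also treats nonsymmetric problems, with a theory for Lipschitz, strongly monotone operators in Hilbert spaces. In optimization, the update underlying IDRM is known as dual space preconditioning \cite{Maddison}, and its implicit counterpart for monotone operators was studied in \cite{LP}. For $\rho=2$, restarted mirror prox \cite{Stonyakin} reaches an error $\delta$ in $O(\delta^{-2(2-p)/p}\log\delta^{-1})$ steps. Its steps are cheaper than those of IDRM, since they need only operator evaluations and proximal maps, but its rate is algebraic when $p<2$. Geometric rates in non-Euclidean settings were obtained in \cite{HPT} under a modified notion of strong monotonicity, and in \cite{VB}, up to additive loop integrals, under relative smoothness and relative strong monotonicity.

In this work, we use only H\"older continuity and uniform monotonicity in the norm, coercivity, and a Lipschitz bound on the non-potential part of the operator. We obtain four results. First, IDRM converges globally for all $1<p\le2$ and $2\le\rho<3$, with a better algebraic rate than in \cite{HJW} (Theorem \ref{thm:idrm}). Second, recentering the potential gives a geometric rate for $\rho=2$ and every $1<p\le2$ (Theorem \ref{thm:rec}). Third, accumulating past residuals in the recentered loss covers every $\rho\ge2$ (Theorem \ref{thm:acc}), and also $p>2$ (Corollary \ref{cor:large}). Fourth, lower bounds show that the original loss cannot achieve a uniform geometric rate for $p<2$, and that the rates of Theorem \ref{thm:acc} are optimal (Theorem \ref{thm:lower}).

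The analysis replaces the dual potential by a regularized gap function built from line integrals of the operator. Such gap functions go back to Fukushima \cite{Fukushima} and, for bifunctions, to Mastroeni \cite{MastroeniGap}. Line and loop integrals of non-potential operators are also used in \cite{VB}. The main new ingredients are a descent inequality for this gap function that needs no smoothness (Lemma \ref{lem:descent}), and the observation that an IDRM step is an inexact recentered step (Lemma \ref{lem:explicit}).

In Section \ref{sec:pre}, we give the setting and recall the existing result. Section \ref{sec:alg} describes the algorithms, and Section \ref{sec:results} states the theorems, whose proofs are collected in Section \ref{sec:proof}. The letter $C$ stands for a generic positive constant independent of the iteration index and the learning error.

\section{Preliminaries}\label{sec:pre}

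\subsection{Mathematical formulation}

Let $1<p\le2$ and $q=\frac{p}{p-1}$. Let $X$ be a real Banach space such that
\begin{equation}\label{eq:norm}
\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-(p-1)t(1-t)\|x-y\|^2,\quad x,y\in X,\ t\in[0,1].
\end{equation}
This holds in Hilbert spaces and in closed subspaces of $L^p$ spaces \cite{Xu}. It therefore holds in $W^{1,p}(\Omega)$ and $W_0^{1,p}(\Omega)$, which embed isometrically into $L^p$ spaces. We write $\ip{\cdot}{\cdot}$ for the pairing of $X$ with $X'$, and $B_R=\{u\in X:\|u\|\le R\}$. Given $\A:X\to X'$ and $f\in X'$, we consider
\begin{equation}\label{eq:main}
\A(u)=f.
\end{equation}
After subtracting $\A(0)$ from both sides, we may assume $\A(0)=0$. Following \cite{HJW}, set
\[
\Phi_0(u)=\int_0^1\ip{u}{\A(tu)}\,{\rm d}t\quad\mbox{and}\quad\Phi_\mu(u)=\Phi_0(u)+\mu\|u\|^2.
\]

\begin{Assumption}\label{ass}
There is $\rho\ge2$, and for each $R>0$ there are $M,m,S>0$, such that the following hold.
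\begin{itemize}
\item[\rm(i)] $\|\A(u)-\A(v)\|_{X'}\le M\|u-v\|^{p-1}$ for $u,v\in B_R$.
\item[\rm(ii)] $\ip{u}{\A(u)}/\|u\|\to\infty$ as $\|u\|\to\infty$.
\item[\rm(iii)] $\ip{u-v}{\A(u)-\A(v)}\ge m\|u-v\|^\rho$ for $u,v\in B_R$.
\item[\rm(iv)] $\Phi_0$ is G\^ateaux differentiable, and $\HH:=\A-D\Phi_0$ is $S$-Lipschitz on $B_R$.
\end{itemize}
\end{Assumption}

By the Browder--Minty theorem, \eqref{eq:main} has a unique solution $u^*$. By (ii), $\|u^*\|$ is bounded in terms of $\|f\|_{X'}$.

\begin{Remark}
Assumption \ref{ass} is weaker than \cite[Assumption 2.1]{HJW}. There $\A$ is differentiable and $\Sigma=D\A-D\A^*$ is Lipschitz. In that case $\HH(u)=\int_0^1t\Sigma(tu)u\,{\rm d}t$ \cite[proof of Lemma 6.1]{HJW}, which gives {\rm(iv)}. Dropping differentiability matters when $p<2$. Indeed, if $\rho=2$ and $D\A(u)\in L(X,X')$ exists at one point, then $\ip{w}{D\A(u)w}^{1/2}$ is an equivalent Hilbert norm on $X$.
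\end{Remark}

\begin{Example}
Let $\Omega\subset\mathbb R^d$ be bounded, $d\ge2$, $\frac{2d}{d+1}\le p\le2$ and $X=W_0^{1,p}(\Omega)$. For a bounded divergence-free field $\vec b$, let
\[
\A(u)=-\nabla\cdot(|\nabla u|^{p-2}\nabla u)+\vec b\cdot\nabla u.
\]
The first term satisfies {\rm(i)--(iii)} with $\rho=2$ \cite[Example 2.2]{HJW}. Since $X\hookrightarrow L^q(\Omega)$, the second term is a bounded skew operator from $X$ to $X'$. Hence $\Phi_0(u)=\frac1p\int_\Omega|\nabla u|^p\,{\rm d}x$ and $\HH(u)=\vec b\cdot\nabla u$, so Assumption \ref{ass} holds with $\rho=2$, whatever the size of $\vec b$.
\end{Example}

\subsection{Limitations of the existing analysis}

Let
\begin{equation}\label{eq:beta}
\Delta=p(p-1)-(\rho-1)^2\quad\mbox{and}\quad\beta=\frac{(p-1)(\rho^2-p(\rho-1))}{\rho\Delta}.
\end{equation}
For $0<\Delta<1$, \cite[Theorem 4.1]{HJW} states that bounded IDRM iterates satisfy $\|u_k-u^*\|\le Ck^{-1/(\beta-1)}$, until the dual potential of the residual falls below a threshold determined by the learning error $\epsilon_M$. For $p=\rho=2$ the rate is geometric, and the threshold corresponds to an error of order $\epsilon_M^{1/4}$. Later iterates are not estimated. The condition $\Delta>0$ forces $p>\frac{1+\sqrt5}2$ and $\rho<1+\sqrt2$. Table \ref{tab} compares this result with ours.

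\begin{table}[ht]
\centering
\caption{Convergence guarantees for $1<p\le2$, with $\epsilon_M=0$.}\label{tab}
\begin{tabular}{l|c|c|c|c}
\toprule
result&loss&range&boundedness&error for $\rho=2$, $p<2$\\
\midrule
\cite[Theorem 4.1]{HJW}&IDRM&$(\rho-1)^2<p(p-1)$&assumed&$k^{-\frac{2(p^2-p-1)}{(3p-1)(2-p)}}$\\
Theorem \ref{thm:idrm}&IDRM&all $p$, $2\le\rho<3$&proved&$k^{-\frac{(p-1)^2}{p(2-p)}}$\\
Theorem \ref{thm:rec}&recentered&all $p$, $\rho=2$&proved&$e^{-ck}$\\
Theorem \ref{thm:acc}&accumulated&all $p$, all $\rho\ge2$&by construction&$e^{-ck}$\\
\bottomrule
\end{tabular}
\end{table}

\section{IDRM and two recentered variants}\label{sec:alg}

\subsection{The losses}

An \emph{$\epsilon_M$-minimizer} of a loss over a set is a point of the set whose loss exceeds the infimum by at most $\epsilon_M\ge0$. As in \cite{HJW}, the network class, the quadrature and the optimizer enter the analysis only through this learning error. A function $\Phi$ is \emph{$\kappa$-convex} on a ball $V$ if
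\[
\Phi((1-t)x+ty)\le(1-t)\Phi(x)+t\Phi(y)-\tfrac\kappa2t(1-t)\|x-y\|^2,\quad x,y\in V,\ t\in[0,1].
\]

Fix $\mu$ and $V=B_r$, $0<r<\infty$, such that $\Phi_\mu$ is $\kappa$-convex on $V$ for some $\kappa>0$. By \eqref{eq:norm} and Assumption \ref{ass}, this holds for any $r$ once $2\mu(p-1)$ exceeds the Lipschitz constant of $\HH$ on $B_r$. Under the hypotheses of \cite{HJW}, it also holds for every $\mu>0$ on the ball $V_\mu$ used there \cite[proof of Lemma 6.1]{HJW}. IDRM takes $u_{k+1}$ to be an $\epsilon_M$-minimizer of
\begin{equation}\label{eq:idrm}
L^k(u)=\Phi_\mu(\lambda_k(u-u_k))+\ip{\lambda_k(u-u_k)}{\A(u_k)-f}\quad\mbox{over }u_k+\lambda_k^{-1}V.
\end{equation}
The constraint is imposed on the scaled increment, as in \cite[Remark 4.1]{HJW}.

The potential in \eqref{eq:idrm} samples $\A$ near the origin, where a nonlinear operator may behave quite differently than near $u_k$. This suggests using the line integral
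\[
F(u,v)=\int_0^1\ip{v-u}{\A(u+t(v-u))-f}\,{\rm d}t
\]
based at the current iterate. The \emph{recentered IDRM} takes $u_{k+1}$ to be an $\epsilon_M$-minimizer of
\begin{equation}\label{eq:rec}
F(u_k,u)+\mu\|u-u_k\|^2\quad\mbox{over }u_k+B_{1/\mu}.
\end{equation}
In a Euclidean space, this is the auxiliary problem iteration for the bifunction $F$; see \cite{MastroeniAux,MuuQuoc} for its convergence theory. That theory rests on the three-point identity for the penalty, which fails for $\|u-u_k\|^2$ in $W^{1,p}(\Omega)$ when $p<2$.

Algorithm \ref{alg} adds past residuals to the recentered loss and restarts periodically. The accumulation is adapted from dual extrapolation \cite{NesterovDE} and optimistic regularized learning \cite{RS}, with $F$ acting as a nonlinear prediction of the next residual. The restarts follow \cite{JN,Stonyakin}.

\begin{algorithm}[hbt!]
\caption{Recentered IDRM with accumulated residuals}\label{alg}
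\begin{algorithmic}[1]
\State Choose $R$, $\mu$, stage lengths $n_i$, and $a_0\in B_R$.
\For{$i=0,1,\dots$}
\State Set $w_0=a_i$ and $P(u)=\mu\|u-a_i\|^2$.
\For{$j=1,\dots,n_i$}
\State Find an $\epsilon_M$-minimizer $w_j$ of $F(w_{j-1},u)+P(u)+\sum_{l=1}^{j-1}\ip{u}{\A(w_l)-f}$ over $B_R$.
\EndFor
\State Set $a_{i+1}=n_i^{-1}\sum_{j=1}^{n_i}w_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Practical aspects}

For a second-order operator in divergence form, $F(u_k,u)$ is an integral over $\Omega\times(0,1)$ involving only first derivatives, just like the first term of \eqref{eq:idrm}. All three losses therefore admit the same Monte Carlo discretization. On fixed quadrature points, the sums in Algorithm \ref{alg} can be stored as running totals. We measure complexity by the number of minimizations, and do not analyze the cost of training within each one.

\section{Convergence results}\label{sec:results}

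We begin with the original loss. For $2\le\rho<3$, define
\[
\bar\rho=\max\{\rho,q\},\qquad\omega=2+\bar\rho-\rho-p(3-\rho),\qquad\chi=\frac{(p-1)(3-\rho)}{\rho-1}.
\]
Then $0<\chi\le1$ and $\omega\ge0$, with $\omega=0$ exactly when $p=\rho=2$. In that case we read $(1+c\omega k)^{-1/\omega}$ as $e^{-ck}$.

\begin{Theorem}\label{thm:idrm}
Let Assumption \ref{ass} hold with $1<p\le2$ and $2\le\rho<3$, let $\Phi_\mu$ be $\kappa$-convex on $V=B_r$ with $\kappa>0$, and let $u_0\in X$. There are positive constants $\lambda_0,c,\epsilon_0,C$, depending only on $\A,p,\rho,\mu,\kappa,r$ and on upper bounds for $\|u_0\|$ and $\|f\|_{X'}$, with the following property. For $0\le\epsilon_M\le\epsilon_0$, choose the step sizes
\begin{equation}\label{eq:steps}
\lambda_k=\lambda_0s_k^{2-\bar\rho},\qquad s_k=\max\big\{(1+c\omega k)^{-1/\omega},(\epsilon_M/\epsilon_0)^{1/2}\big\}.
\end{equation}
Then every sequence generated by \eqref{eq:idrm} satisfies the following for all $k\ge0$.
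\begin{itemize}
\item[\rm(a)] If $p=\rho=2$, then $\|u_k-u^*\|\le C(e^{-ck}+\epsilon_M^{1/2})$.
\item[\rm(b)] Otherwise, $\|u_k-u^*\|\le C((1+k)^{-\gamma}+\epsilon_M^{\chi/2})$ with $\gamma=\chi/\omega$.
\end{itemize}
Moreover, $\gamma>\frac1{\beta-1}$ whenever $0<\Delta<1$, with $\beta$ and $\Delta$ as in \eqref{eq:beta}.
\end{Theorem}

\begin{Remark}
For $\rho=2$, we have $\gamma=\frac{(p-1)^2}{p(2-p)}$. At $p=1.7$ the exponent rises from about $0.31$ to about $0.96$. At $p=1.5$, where \cite{HJW} gives no rate, it equals $\frac13$. For $p=\rho=2$, the attainable accuracy improves from $\epsilon_M^{1/4}$ to $\epsilon_M^{1/2}$. The schedule \eqref{eq:steps} is fixed in advance and does not involve the dual potential of the residual. We do not claim that this potential decreases monotonically.
\end{Remark}

For $\rho=2$, recentering turns the algebraic rate into a geometric one.

\begin{Theorem}\label{thm:rec}
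Let Assumption \ref{ass} hold with $1<p\le2$ and $\rho=2$, and let $u_0\in X$. There is $\mu_0>0$ such that for each $\mu\ge\mu_0$ there are $c,\epsilon_0,C>0$ for which every sequence generated by \eqref{eq:rec} with $\epsilon_M\le\epsilon_0$ satisfies
\[
\|u_k-u^*\|\le C(e^{-ck}+\epsilon_M^{1/2}),\quad k\ge0.
\]
The constants are uniform for $u_0$ and $f$ in bounded sets.
\end{Theorem}

The power $\epsilon_M^{1/2}$ cannot be improved, even for $\A(u)=u$ on $\mathbb R$. The next result removes the restriction on $\rho$.

\begin{Theorem}\label{thm:acc}
Let Assumption \ref{ass} hold with $1<p\le2$ and any $\rho\ge2$. Let $a_0,u^*\in B_R$, and let $M,m,S$ be the constants for $B_R$, with $S$ enlarged if necessary so that $S\ge mR^{\rho-2}$. Run Algorithm \ref{alg} with
\[
\mu=\frac{4S}{p-1},\qquad n_i=\Big\lceil\frac{2^{\rho+1}\mu}{m}E_i^{2-\rho}\Big\rceil,\qquad E_i=2^{1-i}R,
\]
and $\epsilon_M\le1$. Let $U_k$ be the latest $a_i$ available after $k\ge1$ minimizations. Then
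\[
\|U_k-u^*\|\le C\epsilon_M^{\frac{2}{q\rho}}+
\begin{cases}
4R\cdot2^{-\frac{(p-1)mk}{64S}},&\rho=2,\\[2pt]
C(p,\rho)\big(\frac{S}{mk}\big)^{\frac1{\rho-2}},&\rho>2.
\end{cases}
\]
\end{Theorem}

To discuss optimality, we use a class that contains all three methods with exact minimization and zero initial guess.

\begin{Definition}
A Ritz type iteration starts from $Y_0=\{0\}$. At step $j+1$, it minimizes exactly, over a ball centered in $Y_j$, a finite sum of terms of the form
\[
aF(w,u),\quad a\Phi_0(\lambda(u-w)),\quad a\|u-w\|^2,\quad\lambda\ip{u}{\A(w)-f}\qquad(a>0,\ \lambda\in\mathbb R,\ w\in Y_j),
\]
including at least one term of the third kind. The space $Y_{j+1}$ is spanned by $Y_j$ and the minimizer. The output after $k$ steps is any element of $Y_k$.
\end{Definition}

\begin{Theorem}\label{thm:lower}
The following lower bounds hold.
\begin{itemize}
\item[\rm(i)] Let $1<p<2$ and $r>0$. There are an operator on $X=\ell^p$ satisfying Assumption \ref{ass} with $\rho=2$, and a bounded sequence $\{f_k\}_{k\ge1}\subset X'$, with the following property. For $f=f_k$, $u_0=0$, $V=B_r$, $\epsilon_M=0$, any $\mu>0$ and any positive step sizes, the iteration \eqref{eq:idrm} satisfies
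\[
\|u_k-u^*\|\ge e^{-1}(p-1)^{\frac1{2-p}}(k+1)^{-\frac p{2-p}}.
\]
\item[\rm(ii)] Let $\rho\ge2$ and $m,S,R>0$. There is a problem on $X=\ell^2$ satisfying Assumption \ref{ass}, with the constants $m,S$ on every ball and with $\|u^*\|=R$, such that the output $U_k$ of every Ritz type iteration satisfies
\[
\|U_k-u^*\|\ge R\exp\big(-(2R)^{\rho-2}mk/S\big),\quad k\ge0.
\]
\end{itemize}
\end{Theorem}

Part (i) shows that the uniform geometric rate of Theorem \ref{thm:rec} cannot be obtained by tuning the step sizes in \eqref{eq:idrm}. For $\rho=2$, part (ii) matches the dependence on $mk/S$ in Theorem \ref{thm:acc}. For $\rho>2$, the choice $2R=(S/(mk))^{1/(\rho-2)}$ gives the lower bound $(2e)^{-1}(S/(mk))^{1/(\rho-2)}$. Thus, over the class of problems in Section \ref{sec:pre}, the number of minimizations in Theorem \ref{thm:acc} is optimal up to factors depending on $p$ and $\rho$.

\section{Proofs of Theorems \ref{thm:idrm}--\ref{thm:lower}}\label{sec:proof}

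\subsection{Proofs of Theorems \ref{thm:idrm} and \ref{thm:rec}}

We first collect properties of $F$ and of the remainder
\[
\B(v,u)=F(u,v)-\ip{v-u}{\A(u)-f}=\int_0^1\ip{v-u}{\A(u+t(v-u))-\A(u)}\,{\rm d}t.
\]
Clearly $F(u,v)=-F(v,u)$, and $F$ is additive along straight lines. Since $\A$ is monotone, $\B\ge0$, and the functions $h\mapsto h^{-1}F(u,u+hz)$ and $h\mapsto h^{-1}\B(u+hz,u)$ are nondecreasing on $(0,\infty)$.

\begin{Lemma}\label{lem:F}
For $u,v\in B_R$ and $t\ge0$,
\begin{gather}
\tfrac m\rho\|v-u\|^\rho\le\B(v,u)\le M\|v-u\|^p,\label{eq:B}\\
F(u,v+t(v-u))\ge(1+t)F(u,v)+t\tfrac m\rho\|v-u\|^\rho.\label{eq:ray}
\end{gather}
If $u,u+a,u+b\in B_R$, then for every $\sigma\in\mathbb R$,
\begin{equation}\label{eq:circ}
|F(u,u+a)+F(u+a,u+b)-F(u,u+b)|\le S\min\{\|a-\sigma b\|\|b\|,\ \|a\|\|b-\sigma a\|\}.
\end{equation}
\end{Lemma}

\begin{proof}
Integrating Assumption \ref{ass}(i) and (iii) gives \eqref{eq:B}. By additivity and $\B\ge0$,
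\[
F(u,v+t(v-u))\ge F(u,v)+t\ip{v-u}{\A(v)-f}=(1+t)F(u,v)+t\B(u,v),
\]
which gives \eqref{eq:ray}.

The expression in \eqref{eq:circ} is the integral of $\A-f$ around a triangle. It vanishes if $a,b$ are linearly dependent. Otherwise, the continuous gradient field $D\Phi_0-f$ contributes zero, and $\HH$ restricts to a Lipschitz one-form on the triangle. At almost every point, its exterior derivative is an alternating bilinear form $\Xi$ on ${\rm span}\{a,b\}$ with $|\Xi(x,y)|\le2S\|x\|\|y\|$. By Green's theorem, the loop integral equals the integral of $\Xi(a,b)$ over the reference triangle, which has area $\frac12$. Since $\Xi(a,b)=\Xi(a-\sigma b,b)=\Xi(a,b-\sigma a)$, the bound follows.
\end{proof}

To treat both theorems together, let $\Phi$ be any $\kappa$-convex function on $V=B_r$, $\kappa>0$, such that
\[
0\le\Phi(z)\le K\|z\|^\nu\quad\mbox{on }V,\qquad\mbox{for some }K>0,\ \nu\in(1,2].
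\]
For $h>0$ and $z\in V$, set
\[
Q_h(u,z)=-h^{-1}F(u,u+hz)-\Phi(z),\qquad Q_0(u,z)=\ip{z}{f-\A(u)}-\Phi(z).
\]
The gap function is $G_h(u)=\sup_{z\in V}Q_h(u,z)$, $h\ge0$. Note that $G_0(u)$ is the dual potential of the residual used in \cite{HJW}. We work with $h>0$.

\begin{Lemma}\label{lem:gap}
The gap function has the following properties.
\begin{itemize}
\item[\rm(i)] For $0<h'\le h$, we have $0\le G_h(u)\le r\|f-\A(u)\|_{X'}$ and $h'G_{h'}(u)\le hG_h(u)$.
\item[\rm(ii)] If $h>0$, $0<\delta\le r$ and $\|u-u^*\|\ge h\delta$, then
\[
\frac{\B(u,u^*)}{\|u-u^*\|}\le\frac{G_h(u)}\delta+K\delta^{\nu-1}.
\]
\item[\rm(iii)] For each $\Gamma>0$ there is $R\ge\|u^*\|+2$ such that $0<hr\le1$ and $G_h(u)\le\Gamma$ imply $u\in B_{R-2}$. The radius $R$ is independent of $h$ and uniform for $f$ in bounded sets.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The first claim follows from $Q_h(u,0)=0$ and $Q_h\le Q_0$. Convexity and $\Phi(0)=0$ give $hQ_h(u,\frac{h'}hz)\ge h'Q_{h'}(u,z)$, and hence the second.

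(ii) Let $E=\|u-u^*\|$ and $z=\delta(u^*-u)/E\in V$. Since $h\le E/\delta$,
\[
h^{-1}F(u,u+hz)\le\tfrac\delta EF(u,u^*)=-\tfrac\delta E\B(u,u^*).
\]
Therefore $G_h(u)\ge\frac\delta E\B(u,u^*)-K\delta^\nu$.

(iii) Let $w=\frac12(u+u^*)$. The integrand defining $\B(u,u^*)$ is nonnegative and nondecreasing. Using this, and then monotonicity at $w$ and $2u^*$, we get
\[
\B(u,u^*)\ge\ip{w-u^*}{\A(w)-f}\ge\tfrac12\ip{w}{\A(w)}+\tfrac12\ip{w-2u^*}{\A(2u^*)}-\ip{w-u^*}{f}.
\]
By coercivity, $\B(u,u^*)/\|u-u^*\|\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $f$. By (ii) with $\delta=r$, either $\|u-u^*\|\le1$ or this quotient is at most $\Gamma/r+Kr^{\nu-1}$.
\end{proof}

The next lemma is the central estimate. Here and below, $M,m,S$ are the constants for $B_R$.

\begin{Lemma}\label{lem:descent}
Let $u\in B_{R-2}$, $0<\tau\le h\le1/r$ and $0<\delta\le r/2$, and put $\Theta=\frac m\rho h^{\rho-1}\delta^\rho$. Suppose that $w\in V$ satisfies
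\begin{equation}\label{eq:almost}
Q_\tau(u,w)\ge G_h(u)-\tfrac14\Theta-\zeta\|w\|^2,
\end{equation}
where
\begin{equation}\label{eq:small}
0\le\zeta\le\tfrac\kappa8\quad\mbox{and}\quad(4\kappa^{-1}S^2h^2+2\zeta)\delta^2\le\tfrac14\Theta.
\end{equation}
Then for every $g\ge\max\{G_h(u),\Theta+4K\delta^\nu\}$,
\[
G_h(u+\tau w)\le g-\frac{\tau}{2h}\Theta.
\]
\end{Lemma}

\begin{proof}
Let $t=\tau/h\in(0,1]$, $u^+=u+\tau w$ and $G=G_h(u)$. Fix $y\in V$, and define
\[
z=\frac{y+tw}{1+t}\in V,\qquad v=u^++hy=u+(1+t)hz,\qquad Y=-h^{-1}F(u,v)-(1+t)\Phi(z).
\]
The points $u^+$, $v$ and $u+hz$ lie in $B_R$. By \eqref{eq:circ} with $a=\tau w$ and $b=(1+t)hz$,
\[
F(u,v)\le F(u,u^+)+F(u^+,v)+2S\tau h\|w-z\|\|z\|.
\]
Since $y-w=(1+t)(z-w)$, the $\kappa$-convexity of $\Phi$ gives
\[
(1+t)\Phi(z)\le\Phi(y)+t\Phi(w)-\tfrac\kappa2t\|w-z\|^2.
\]
Together these yield
\[
Y\ge Q_h(u^+,y)+t\big[Q_\tau(u,w)+\tfrac\kappa2\|w-z\|^2-2Sh\|w-z\|\|z\|\big].
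\]
Now use \eqref{eq:almost}, \eqref{eq:small} and the two bounds
\[
2Sh\|w-z\|\|z\|\le\tfrac\kappa4\|w-z\|^2+4\kappa^{-1}S^2h^2\|z\|^2,\qquad\zeta\|w\|^2\le\tfrac\kappa4\|w-z\|^2+2\zeta\|z\|^2.
\]
With $x=\|z\|/\delta$, we obtain
\begin{equation}\label{eq:key}
Q_h(u^+,y)\le Y-tG+\tfrac14t\Theta(1+x^2).
\end{equation}

If $x\ge1$, then \eqref{eq:ray}, applied to $u$ and $u+hz$, gives
\[
Y\le(1+t)Q_h(u,z)-t\Theta x^\rho\le(1+t)G-t\Theta x^\rho.
\]
Since $1+x^2\le2x^\rho$, it follows from \eqref{eq:key} that $Q_h(u^+,y)\le G-\frac12t\Theta\le g-\frac12t\Theta$.

If $x<1$, then $2z\in V$, and $\Phi((1+t)z)\le(1-t)\Phi(z)+t\Phi(2z)$. Hence
\[
Y=Q_h(u,(1+t)z)+\Phi((1+t)z)-(1+t)\Phi(z)\le G+4tK\delta^\nu,
\]
and \eqref{eq:key} gives $Q_h(u^+,y)\le(1-t)G+t(4K\delta^\nu+\frac12\Theta)\le g-\frac12t\Theta$. Taking the supremum over $y\in V$ finishes the proof.
\end{proof}

IDRM approximately maximizes $Q_0(u,\cdot)$. The following lemma shows that this suffices for \eqref{eq:almost} when the step is short.

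\begin{Lemma}\label{lem:explicit}
Let $u\in B_{R-2}$ and $0<2\tau\le h\le1/r$. Let $w\in V$ satisfy $Q_0(u,w)\ge G_0(u)-\epsilon_M$. If $s>0$ and $\theta:=2M\tau^{p-1}s^{p-2}\le\frac\kappa8$, then
\[
Q_\tau(u,w)\ge G_h(u)-2\epsilon_M-\theta s^2-8\kappa^{-1}S^2\tau^2\|w\|^2.
\]
\end{Lemma}

\begin{proof}
Fix $y\in V$ and let $\ell=\|y-w\|$. Comparing $w$ with $\frac12(y+w)$ and using $\kappa$-convexity gives
\begin{equation}\label{eq:mid}
Q_0(u,y)\le Q_0(u,w)+2\epsilon_M-\tfrac\kappa4\ell^2.
\end{equation}
The point $v=u+\tau w$ is the midpoint of $v_1=u+2\tau y$ and $v_2=u+2\tau(w-y)$, and all three lie in $B_R$. Thus $F(v,v_1)+F(v,v_2)=\B(v_1,v)+\B(v_2,v)\ge0$. By \eqref{eq:circ},
\[
F(u,v)+F(v,v_i)\le F(u,v_i)+2S\tau^2\|w\|\ell,\quad i=1,2.
\]
Add these two inequalities, cancel the linear terms, and divide by $2\tau$. Using $2\tau\le h$ and \eqref{eq:B}, we find
\[
\frac{\B(v,u)}\tau\le\frac{\B(v_1,u)+\B(v_2,u)}{2\tau}+2S\tau\|w\|\ell
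\le\frac{\B(u+hy,u)}h+2M\tau^{p-1}\ell^p+2S\tau\|w\|\ell.
\]
Since $Q_h(u,y)=Q_0(u,y)-h^{-1}\B(u+hy,u)$, and likewise for $Q_\tau(u,w)$, this and \eqref{eq:mid} imply
\[
Q_h(u,y)\le Q_\tau(u,w)+2\epsilon_M-\tfrac\kappa4\ell^2+2M\tau^{p-1}\ell^p+2S\tau\|w\|\ell.
\]
From $\ell^p\le s^{p-2}(s^2+\ell^2)$, we get $2M\tau^{p-1}\ell^p\le\theta s^2+\frac\kappa8\ell^2$. The last term is at most $\frac\kappa8\ell^2+8\kappa^{-1}S^2\tau^2\|w\|^2$. It remains to take the supremum over $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:idrm}]
Take $\Phi=\Phi_\mu$ and $\nu=p$. The bound $0\le\Phi(z)\le K\|z\|^p$ on $V$ follows from $\A(0)=0$ and Assumption \ref{ass}(i), (iii). The proof has four steps.

\medskip\noindent\textit{Step 1}. Choose the constants. Let
\[
\delta_0=r/2,\qquad\Gamma=r\|f-\A(u_0)\|_{X'}+1+4K\delta_0^p.
\]
Any larger $\Gamma$ would also do. Take $R$ from Lemma \ref{lem:gap}(iii), which fixes $M,m,S$. Choose $h_0>0$ so small that, with $\Theta_0=\frac m\rho h_0^{\rho-1}\delta_0^\rho$,
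\begin{equation}\label{eq:h0}
h_0\le\min\Big\{\frac1r,\frac\kappa{4S}\Big\},\qquad\Theta_0\le1,\qquad8\kappa^{-1}S^2h_0^2\delta_0^2\le\tfrac14\Theta_0.
\end{equation}
The last condition can be met because $\rho<3$. Next choose $0<\tau_0\le h_0/2$ with $2M\tau_0^{p-1}\le\frac18\min\{\kappa,\Theta_0\}$, and set
\[
\lambda_0=\frac1{\tau_0},\qquad\epsilon_0=\frac{\Theta_0}{16},\qquad c=\frac{\tau_0\Theta_0}{4h_0\Gamma}\le\frac18.
\]
With $s_k\in(0,1]$ from \eqref{eq:steps}, define
\[
h_k=h_0s_k^{\rho-2},\quad\delta_k=\delta_0s_k^{3-\rho},\quad\tau_k=\lambda_k^{-1}=\tau_0s_k^{\bar\rho-2},\quad g_k=\Gamma s_k^{p(3-\rho)}.
\]
Then $2\tau_k\le h_k$, $h_k\delta_k=h_0\delta_0s_k$, and $\Theta_k:=\frac m\rho h_k^{\rho-1}\delta_k^\rho=\Theta_0s_k^2$. The function $t\mapsto(1+c\omega t)^{-1/\omega}$ solves $s'=-cs^{1+\omega}$, and $s_k$ is constant once the second term in its definition dominates. Hence
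\begin{equation}\label{eq:srec}
s_0=1,\qquad(1-cs_k^\omega)s_k\le s_{k+1}\le s_k.
\end{equation}

\noindent\textit{Step 2}. Prove $G_{h_k}(u_k)\le g_k$ by induction. The case $k=0$ follows from Lemma \ref{lem:gap}(i). Assume the bound for some $k$. Since $g_k\le\Gamma$, we have $u_k\in B_{R-2}$. The element $w=\lambda_k(u_{k+1}-u_k)$ lies in $V$, and \eqref{eq:idrm} says that $Q_0(u_k,w)\ge G_0(u_k)-\epsilon_M$. Since $(\bar\rho-2)(p-1)\ge(q-2)(p-1)=2-p$,
\[
2M\tau_k^{p-1}s_k^{p-2}\le2M\tau_0^{p-1}\le\tfrac18\min\{\kappa,\Theta_0\}.
\]
Also $2\epsilon_M\le2\epsilon_0s_k^2=\frac18\Theta_k$. Lemma \ref{lem:explicit} with $s=s_k$ thus gives \eqref{eq:almost}, with
\[
\zeta=8\kappa^{-1}S^2\tau_k^2\le2\kappa^{-1}S^2h_k^2.
\]
The conditions \eqref{eq:small} follow from \eqref{eq:h0}. Moreover, $g_k\ge\Theta_k+4K\delta_k^p$, because $p(3-\rho)\le2$. Lemma \ref{lem:descent} now yields
\[
G_{h_k}(u_{k+1})\le g_k-\frac{\tau_0\Theta_0}{2h_0}s_k^{2+\bar\rho-\rho}=(1-2cs_k^\omega)g_k.
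\]
On the other hand, $\rho-2+p(3-\rho)\le2$, so \eqref{eq:srec} implies
\[
\frac{h_{k+1}g_{k+1}}{h_kg_k}=\Big(\frac{s_{k+1}}{s_k}\Big)^{\rho-2+p(3-\rho)}\ge(1-cs_k^\omega)^2\ge1-2cs_k^\omega.
\]
By Lemma \ref{lem:gap}(i), $h_{k+1}G_{h_{k+1}}(u_{k+1})\le h_kG_{h_k}(u_{k+1})\le h_{k+1}g_{k+1}$. This closes the induction, and also shows that all iterates lie in $B_{R-2}$.

\medskip\noindent\textit{Step 3}. Bound the error. By Lemma \ref{lem:gap}(ii) and \eqref{eq:B}, either $\|u_k-u^*\|\le h_k\delta_k\le s_k$, or
\[
\tfrac m\rho\|u_k-u^*\|^{\rho-1}\le g_k/\delta_k+K\delta_k^{p-1}\le Cs_k^{(p-1)(3-\rho)}.
\]
In both cases $\|u_k-u^*\|\le Cs_k^\chi$, which gives (a) and (b).

\medskip\noindent\textit{Step 4}. Compare the exponents. Let $0<\Delta<1$, and write $x=\rho-2$, $y=2-p$ and $Z=2x+2y-y^2$. Then $x,y\in[0,1)$ are not both zero, and $Z>0$. Expanding \eqref{eq:beta} gives
\[
\rho\Delta(\beta-1)-\rho Z=x(1-y^2)+y(1-y)+x^2(3-y)+x^3>0,
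\]
so $\frac1{\beta-1}<\frac\Delta Z$. Furthermore, $\omega\le2x+y+\frac y{1-y}\le\frac Z{1-y}$, and
\[
\Delta=(1-y)^2-y-2x-x^2\le(1-y)^2(1-2x)\le(1-y)^2\frac{1-x}{1+x}=(1-y)\chi.
\]
Therefore $\gamma\ge(1-y)\chi/Z\ge\Delta/Z>\frac1{\beta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Take $\Phi=\|\cdot\|^2$ and $r=1$, so that $\kappa=2(p-1)$, $K=1$ and $\nu=2$. Let $\Gamma\ge\|f-\A(u_0)\|_{X'}+2$, take $R$ from Lemma \ref{lem:gap}(iii), and set
\[
\mu_0=\max\Big\{1,m,\frac{16S^2}{(p-1)m}\Big\}.
\]
For $\mu\ge\mu_0$, let $h=\tau=1/\mu$ and
\[
\epsilon_0=\frac m{32\mu^2},\qquad s_k^2=\max\Big\{\Big(1-\frac m{16\mu\Gamma}\Big)^k,\frac{\epsilon_M}{\epsilon_0}\Big\}.
\]
We claim that $G_h(u_k)\le\Gamma s_k^2$. This is true for $k=0$. If it holds for some $k$, then $u_k\in B_{R-2}$, and we apply Lemma \ref{lem:descent} with $\delta=s_k/2$, $\zeta=0$, $g=\Gamma s_k^2$ and $\Theta=ms_k^2/(8\mu)$.

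The loss \eqref{eq:rec} at $u_k+hz$ equals $-hQ_h(u_k,z)$. Hence $w=\mu(u_{k+1}-u_k)$ satisfies
\[
Q_h(u_k,w)\ge G_h(u_k)-\mu\epsilon_M\ge G_h(u_k)-\tfrac14\Theta.
\]
The choice of $\mu_0$ ensures \eqref{eq:small} and $g\ge\Theta+4\delta^2$. Thus
\[
G_h(u_{k+1})\le\Big(1-\frac m{16\mu\Gamma}\Big)\Gamma s_k^2\le\Gamma s_{k+1}^2,
\]
which proves the claim. Finally, Lemma \ref{lem:gap}(ii) with $\delta=s_k/2$ and \eqref{eq:B} give $\|u_k-u^*\|\le Cs_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:acc}}

We analyze one stage of Algorithm \ref{alg}, allowing a slightly more general penalty.

\begin{Lemma}\label{lem:stage}
Let $w_0,u^*\in B_R$ and $\eta_0\ge0$. Let $P\ge0$ satisfy $P(w_0)=0$ and
\begin{equation}\label{eq:P}
P(w+t(x-w))\le(1-t)P(w)+tP(x)-t(2S\|x-w\|^2-\eta_0),\quad w,x\in B_R,\ 0<t\le\tfrac12.
\end{equation}
Then the mean $\bar w$ of the inner iterates $w_1,\dots,w_n$ satisfies
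\[
m\|\bar w-u^*\|^\rho\le\frac{P(u^*)}n+2\eta_0+\eta,\qquad\eta:=2\epsilon_M+\frac{(1+M)^2}{4S}\epsilon_M^{2/q}.
\]
\end{Lemma}

\begin{proof}
Let $\psi_j(u)=P(u)+\sum_{l=1}^j\ip{u-w_l}{\A(w_l)-f}$. Set $\ell_0=0$ and $\ell_j=\|w_j-w_{j-1}\|$ for $j\ge1$. Fix $j\ge1$ and $x\in B_R$, and write $\ell=\|x-w_j\|$ and $x_t=w_j+t(x-w_j)$, with $0<t\le\frac12$. The point $w_j$ is an $\epsilon_M$-minimizer of $F(w_{j-1},\cdot)+\psi_{j-1}$. By \eqref{eq:circ}, \eqref{eq:B} and \eqref{eq:P},
\begin{align*}
-\epsilon_M&\le F(w_{j-1},x_t)-F(w_{j-1},w_j)+\psi_{j-1}(x_t)-\psi_{j-1}(w_j)\\
&\le St\ell_j\ell+\B(x_t,w_j)+\psi_j(x_t)-\psi_j(w_j)\\
&\le St\ell_j\ell+Mt^p\ell^p+t\big[\psi_j(x)-\psi_j(w_j)-2S\ell^2+\eta_0\big].
\end{align*}
Divide by $t$. Taking $t=\min\{\frac12,\epsilon_M^{1/p}/\ell\}$, or letting $t\to0$ if $\epsilon_M=0$, shows that
\[
\inf_{0<t\le1/2}\big(\epsilon_M/t+Mt^{p-1}\ell^p\big)\le2\epsilon_M+(1+M)\epsilon_M^{1/q}\ell\le\eta+S\ell^2.
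\]
Since $\ell_j\ell\le\frac12(\ell_j^2+\ell^2)$, we arrive at
\begin{equation}\label{eq:tele}
\psi_j(x)-\psi_j(w_j)\ge\tfrac S2(\|x-w_j\|^2-\ell_j^2)-\eta_0-\eta.
\end{equation}
For $j=0$, this inequality holds without the term $\eta$, by \eqref{eq:P}, $P\ge0$ and $P(w_0)=0$.

Apply \eqref{eq:tele} with $x=w_{j+1}$ for $0\le j<n$, and with $x=u^*$ for $j=n$. Since $\psi_j(w_{j+1})=\psi_{j+1}(w_{j+1})$, both sides telescope, and $\psi_n(u^*)\ge-(n+1)\eta_0-n\eta$. Assumption \ref{ass}(iii) gives $\psi_n(u^*)\le P(u^*)-m\sum_{j=1}^n\|w_j-u^*\|^\rho$. The assertion follows from the convexity of $\|\cdot\|^\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
By \eqref{eq:norm} and the choice of $\mu$, the penalty satisfies \eqref{eq:P} with $\eta_0=0$. Let $E_*=(2\eta/m)^{1/\rho}\le C\epsilon_M^{2/(q\rho)}$ and $\bar E_i=\max\{E_i,E_*\}$. Clearly $\|a_0-u^*\|\le\bar E_0$. If $\|a_i-u^*\|\le\bar E_i$, then Lemma \ref{lem:stage} and the choice of $n_i$ give
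\[
\|a_{i+1}-u^*\|^\rho\le2^{-\rho-1}\bar E_i^2E_i^{\rho-2}+\tfrac12E_*^\rho\le\tfrac12(\bar E_i/2)^\rho+\tfrac12E_*^\rho\le\bar E_{i+1}^\rho.
\]
Hence $\|a_i-u^*\|\le E_i+E_*$ for all $i$.

The condition $S\ge mR^{\rho-2}$ implies $n_i\le2^{\rho+2}\mu E_i^{2-\rho}/m$. If $U_k=a_i$, then $k<n_0+\dots+n_i$. For $\rho=2$, this gives $i+1>\frac{(p-1)mk}{64S}$. For $\rho>2$, summing the geometric series gives $k\le C(p,\rho)\frac SmE_i^{2-\rho}$. In both cases we obtain the stated bound on $E_i$.
\end{proof}

The same argument extends to $p>2$.

\begin{Corollary}\label{cor:large}
Let $p>2$ and let $X$ be a closed subspace of an $L^p$ space. Let Assumption \ref{ass} hold with $\rho>2$ and with the exponent $p-1$ in {\rm(i)} replaced by $1$, and let $a_0,u^*\in B_R$. Then Algorithm \ref{alg}, with penalties $\mu_i\|u-a_i\|^p$ and suitable $\mu_i,n_i$, reaches any accuracy $\delta\in(0,R]$ with $\delta\ge C\epsilon_M^{1/\rho}$ within $C\delta^{-p(\rho-2)/2}$ minimizations.
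\end{Corollary}

\begin{proof}
Lemmas \ref{lem:F} and \ref{lem:stage} do not use \eqref{eq:norm}. They now hold with $p$ and $q$ replaced by $2$, so $E_*=(2\eta/m)^{1/\rho}\le C\epsilon_M^{1/\rho}$. With $E_i=2^{1-i}R$, set
\[
\xi_i^2=\frac{mE_{i+1}^\rho}{16S},\qquad\mu_i=2^pS\xi_i^{2-p},\qquad n_i=\Big\lceil\frac{4\mu_iE_i^p}{mE_{i+1}^\rho}\Big\rceil\le CE_i^{-p(\rho-2)/2}.
\]
For $0<t\le\frac12$ and $\ell=\|x-w\|$, convexity and Clarkson's inequality $\|\frac{x+y}2\|^p+\|\frac{x-y}2\|^p\le\frac12(\|x\|^p+\|y\|^p)$ give
\[
P(w+t(x-w))\le(1-2t)P(w)+2tP(\tfrac{w+x}2)\le(1-t)P(w)+tP(x)-2^{1-p}\mu_it\ell^p.
\]
Since $\ell^p\ge\xi_i^{p-2}(\ell^2-\xi_i^2)$, \eqref{eq:P} holds with $\eta_0=2S\xi_i^2$. If $\|a_i-u^*\|\le E_i$ and $E_{i+1}\ge E_*$, Lemma \ref{lem:stage} yields $\|a_{i+1}-u^*\|^\rho\le(\frac14+\frac14+\frac12)E_{i+1}^\rho$. For $\delta\ge2E_*$, stop at the first $i$ with $E_i\le\delta$ and sum the stage lengths.
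\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Both parts adapt the classical chain construction of complexity theory \cite{NesterovBook}, in which each step reaches only one new coordinate. In part (i), the coupling must also be invisible to $\Phi_\mu$, so we switch it off on $V$.

\begin{proof}
(i) Write $x=(x_0,x')\in\ell^p$ with $x'=(x_i)_{i\ge1}$, and define
\[
W(x)=x_0-r-(2r)^p+\frac1p\sum_{i\ge1}|x_i-x_{i+1}|^p,\qquad\mathcal E(x)=\tfrac12x_0^2+\tfrac12\|x'\|^2+\tfrac12\max\{W(x),0\}^2.
\]
Let $\A=D\mathcal E$. Since $W\le0$ on $B_r$, we have $\A(0)=0$, $\Phi_0=\mathcal E$ and $\HH=0$. The last term of $\mathcal E$ is convex, so \eqref{eq:norm} gives Assumption \ref{ass}(ii) and (iii), with $\rho=2$ and $m=\frac{p-1}2$.

The map $J(x)=(|x_i|^{p-2}x_i)_i$ is $(p-1)$-H\"older from $\ell^p$ to $\ell^q$, and hence so is $DW$. On bounded sets the same is true of $\|x\|^{2-p}J(x)$, because
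\[
(\|x\|^{2-p}-\|y\|^{2-p})\|y\|^{p-1}\le\|x\|-\|y\|\quad\mbox{for }\|y\|\le\|x\|.
\]
As $W$ is Lipschitz on bounded sets, Assumption \ref{ass}(i) follows.

Given $k\ge1$, let $\theta=\frac k{k+1}$ and define $\delta>0$ by
\[
\delta^{2-p}=k^{1-p}-(k+1)^{1-p}\in\big[(p-1)(k+1)^{-p},1\big].
\]
Let $u^*$ have coordinates $u_i^*=a\theta^i$ for $i\ge1$, where $a>0$ is chosen so that $\|(u^*)'\|=\delta$. Choose its zeroth coordinate so that $W(u^*)=1$. Then $u^*$ and $f_k:=\A(u^*)$ are bounded uniformly in $k$. For $i\ge2$,
\[
(f_k)_i=(u_i^*)^{p-1}\big[\delta^{2-p}+(1-\theta)^{p-1}-(\theta^{-1}-1)^{p-1}\big]=0.
\]

Suppose that the iterate $u_j$ is supported in $\{0,\dots,j\}$. Then $f_k-\A(u_j)$ is supported in $\{0,\dots,j+1\}$. On $V$ we have $\Phi_\mu(w)=\frac12w_0^2+\frac12\|w'\|^2+\mu\|w\|^2$. Deleting a nonzero coordinate of $w=\lambda_j(u-u_j)$ beyond $j+1$ thus preserves feasibility and strictly lowers the loss. Hence $u_{j+1}$ is supported in $\{0,\dots,j+1\}$. By induction,
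\[
\|u_k-u^*\|\ge\|(u_i^*)_{i>k}\|=\theta^k\delta\ge\delta/e.
\]

(ii) Index $\ell^2$ by $i\ge1$, and let
\[
\A(x)=2^{\rho-2}m\|x\|^{\rho-2}x+Hx,\qquad(Hx)_i=\tfrac S2(x_{i+1}-x_{i-1}),\quad x_0:=0.
\]
The operator $H$ is skew with norm at most $S$. Hence $\Phi_0(x)=2^{\rho-2}\frac m\rho\|x\|^\rho$ and $\HH=H$. Assumption \ref{ass} follows from the Lipschitz continuity of $\A$ on balls and the standard inequality
\[
\ip{x-y}{\|x\|^{\rho-2}x-\|y\|^{\rho-2}y}\ge2^{2-\rho}\|x-y\|^\rho.
\]
Define $\sigma>0$ by $\sinh\sigma=(2R)^{\rho-2}m/S$, and let $u_i^*=ae^{-\sigma i}$, normalized so that $\|u^*\|=R$. Then $f=\A(u^*)$ has only one nonzero coordinate, the first.

Let $X_j$ be the span of the first $j$ unit vectors, with $X_0=\{0\}$, and suppose $Y_j\subset X_j$. For $w\in X_j$, both $\A(w)-f$ and $Hw-f$ lie in $X_{j+1}$, and
\[
F(w,u)=\Phi_0(u)-\Phi_0(w)+\ip{u-w}{Hw-f}.
\]
The orthogonal projection onto $X_{j+1}$ therefore preserves feasibility and increases none of the terms in the loss. It strictly decreases the penalty unless $u\in X_{j+1}$. Thus $Y_{j+1}\subset X_{j+1}$, and by induction $U_k\in X_k$. Consequently $\|U_k-u^*\|\ge Re^{-\sigma k}\ge Re^{-k\sinh\sigma}$.
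\end{proof}

\section{Conclusion}

We have shown that IDRM converges from any initial guess for all $1<p\le2$ and $2\le\rho<3$, under weaker hypotheses and with better algebraic rates than previously known. For $p<2$, its loss does not allow a uniform geometric rate, whereas the recentered loss does when $\rho=2$. With accumulated residuals, the recentered method covers all $\rho\ge2$ at an optimal rate. Two questions about the original loss remain open: whether it converges for $\rho\ge3$, and its best rate for $\rho=2$ and $p<2$, whose exponent lies between $\frac{(p-1)^2}{p(2-p)}$ and $\frac p{2-p}$. Our parameter choices use the constants of the problem, so adaptive rules and a numerical comparison of the three losses are also of interest.

\end{document}
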